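# Choosing the Vehicles in P-aggregate Parity Inequalities: Odd Cuts, Lower Bounds and an Excluded-Minor Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A P-aggregate inequality for the Min-Max K-vehicles Windy Rural Postman Problem treats a subset of the fleet as a single vehicle. We ask when these inequalities can be separated without enumerating the subsets.

For a given cutset, one minimum odd cut computation finds the subset with the most violated parity inequality. If the cutset is free, separation is NP-hard on series-parallel graphs, and enumeration is essentially optimal unless the Strong Exponential Time Hypothesis fails. These lower bounds hold for every family of valid P-aggregate inequalities that contains the parity, the K-C or the K-C₀₂ inequalities.

For parity inequalities we then classify all minor-closed classes of graphs, with parallel edges allowed. Separation is polynomial if the class excludes some $K_{2,t}$ and some twisted ladder, and NP-complete otherwise. Finally, giving each vehicle its own cutset produces new facets, and a larger family that is easy to separate at the points used in our hardness proofs.

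**Keywords:** Windy Rural Postman Problem, multivehicle, separation, facets, graph minors.

## 1 Introduction

In the Min-Max K-vehicles Windy Rural Postman Problem (MM K-WRPP), a fleet of $\widehat K$ vehicles based at a depot must service the required edges of a graph whose costs depend on the direction of travel. The longest tour is to be made as short as possible.

Parity inequalities are among the main cutting planes for such problems. They are related to the cocircuit inequalities of Barahona and Grötschel [1], and versions for capacitated arc routing were studied by Belenguer and Benavent [2] and Letchford [11]. For the MM K-WRPP, Benavent et al. [3] showed that a parity inequality may be applied to the sum of the routes of any $P$ vehicles. In [4], the same authors obtained such *P-aggregate* versions of the K-C, K-C₀₂ and Honeycomb inequalities. Their branch-and-cut algorithm, tested with up to five vehicles, tries subsets of increasing size, and they leave a good rule for choosing the subsets as future work.

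For a given subset, parity inequalities can be separated in polynomial time [4, 13, 14]. Exact separation therefore takes $2^{\widehat K}$ times a polynomial. We ask whether this factor is necessary and, if so, on which networks. Separating general $\{0,\frac12\}$-cuts is NP-hard [5, 12], but this does not decide the question for a particular subfamily. We know of no earlier complexity result for P-aggregate inequalities with the fleet size as part of the input.

Section 2 fixes the notation. In Section 3 we choose the best subset for a given configuration in polynomial time. Section 4 gives the lower bounds for a free configuration. Section 5 contains our main result, the dichotomy for parity inequalities on minor-closed classes. Section 6 presents the inequalities with one cutset per vehicle, and Section 7 gives some conclusions.

## 2 The problem and its P-aggregate inequalities

Let $G=(V,E)$ be a connected graph, possibly with parallel edges, and let $E_R\subseteq E$ be the set of required edges. We write $(S:S')$ for the set of edges between $S$ and $S'$, and $\delta(S)=(S:V\setminus S)$. The required edges of $\delta(S)$ form $\delta_R(S)$, and those inside $S$ form $E_R(S)$. A cutset is *minimal* if both of its shores induce connected subgraphs. Every cutset is a disjoint union of minimal ones.

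Variable $x^k_{ij}$ counts the traversals of $e=(i,j)$ from $i$ to $j$ by vehicle $k$, and $y^k_e$ indicates that $k$ services $e$. We put $y^k_e=0$ for $e\notin E_R$, $x^k_e=x^k_{ij}+x^k_{ji}$ and $d^k_e=x^k_e-y^k_e$. Sums over an edge set $D$ are written $x^k(D)$, and so on. Apart from those defining the objective, the constraints of [3, 4] are

$$\sum_k y^k_e=1\qquad \forall e\in E_R, \tag{1}$$

and, for every vehicle $k$,

$$x^k_e\ge y^k_e\qquad \forall e\in E_R, \tag{2}$$

$$\sum_{(i,j)\in\delta(i)}(x^k_{ij}-x^k_{ji})=0\qquad \forall i\in V, \tag{3}$$

$$x^k(\delta(S))\ge 2y^k_e\qquad \forall S \text{ not containing the depot},\ \forall e\in E_R(S). \tag{4}$$

A *point* is a nonnegative rational vector satisfying (1) to (4). The integer points are the *solutions*, and their convex hull is KWRPP(G). A *route* is a nonnegative integer pair $(x,y)$, with $y$ binary, satisfying (2) to (4).

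For a nonempty set $\Omega$ of vehicles, let $x^\Omega=\sum_{k\in\Omega}x^k$, and define $y^\Omega$ and $d^\Omega$ likewise. In a solution, $(x^\Omega,y^\Omega)$ is a route. By a *P-aggregate inequality* we mean any inequality valid for all routes, written for $(x^\Omega,y^\Omega)$. We allow $P=|\Omega|$ to be $1$ or $\widehat K$. The max-length inequalities of [4] are not valid for KWRPP(G) and are not considered here.

We call $\Omega$ *consistent* at a point if $(x^\Omega,y^\Omega)$ is a convex combination of routes. A consistent subset satisfies every P-aggregate inequality, known or not.

For $F\subseteq D\cap E_R$, equations (1) give

$$\sigma(D,F,\Omega):=x^\Omega(D)-2y^\Omega(F)+|F|=d^\Omega(D)+y^\Omega(D\setminus F)+\sum_{k\notin\Omega}y^k(F). \tag{5}$$

Thus each edge of $D$ makes a nonnegative contribution to $\sigma$. The *P-aggregate parity inequalities* are

$$\sigma(\delta(S),F,\Omega)\ge 1,\qquad F\subseteq\delta_R(S),\ |F|\text{ odd}. \tag{6}$$

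The *P-aggregate K-C and K-C₀₂ inequalities* [4] use a partition $M_0,\dots,M_K$ of $V$ into connected sets, with consecutive sets adjacent. They also use a nonempty even set $F$ of required edges in $(M_0:M_K)$, and a set $H$ with one required edge inside each of $M_1,\dots,M_{K-1}$ that does not contain the depot. Both have the form

$$\alpha x^\Omega\ge\gamma+2y^\Omega(H)+\mu\,(2y^\Omega(F)-|F|). \tag{7}$$

Here $\gamma=0$ if the depot is in $M_0\cup M_K$, and $\gamma=2$ otherwise. The coefficients $\alpha$ are 0 inside the sets, $\mu$ on $(M_0:M_K)$, and 1 between consecutive sets. For K-C inequalities, $\mu=K-2$ and $K\ge3$. For K-C₀₂ inequalities, $\mu=K-1$ and $K\ge2$, and the coefficients between $M_0$ and $M_1$ are changed to 0 leaving $M_0$ and 2 entering it. The remaining coefficients are shortest path lengths.

## 3 Choosing the vehicles for a given configuration

### 3.1 Parity inequalities

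Given a point and an edge set $D$, let $B(D)$ be the graph whose nodes are the vehicles, the required edges of $D$, and a root $o$. Vehicle $k$ is joined to edge $e$ with capacity $y^k_e$, and to $o$ with capacity $d^k(D)$. By (5), the cut of $B(D)$ with shore $\Omega\cup F$ has capacity $\sigma(D,F,\Omega)$.

**Theorem 1** *Given a point and a set $S$, a most violated inequality (6) over all $\Omega$ and $F$, if there is one, can be found by one minimum odd cut computation on $\widehat K+|\delta_R(S)|+1$ nodes.*

**Proof:** We may assume $\delta_R(S)\neq\emptyset$. In $B(\delta(S))$, label the nodes of $\delta_R(S)$ odd, and label $o$ odd if $|\delta_R(S)|$ is odd. A cut whose shore without $o$ is $\Omega\cup F$ is odd exactly when $|F|$ is odd. The algorithm of Padberg and Rao [14] finds such a cut of minimum capacity. If this capacity is less than 1, then $\Omega\ne\emptyset$, since otherwise it would equal $|F|$. ♦

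The next theorem shows that this procedure extracts everything that a minimal cutset can give.

**Theorem 2** *Let $\delta(S)$ be a minimal cutset containing a required edge. The projection of KWRPP(G) onto the variables of $\delta(S)$ is described by nonnegativity, constraints (1) and (2) on $\delta_R(S)$, the equations $\sum_{i\in S,j\notin S}(x^k_{ij}-x^k_{ji})=0$ for all $k$, and inequalities (6) for all $\Omega$ and $F$.*

**Proof:** These constraints are valid. For the converse we use a theorem of Edmonds and Johnson [8], see also [16, Chapter 36]. Let $A$ and $b$ be integral, with $\sum_i|a_{ij}|\le2$ in every column $j$. Then the integer hull of $\{z\ge0:Az=b\}$ is obtained by adding the following inequality for each row set $U$ with $b(U)$ odd: the variables $z_j$ with $\sum_{i\in U}|a_{ij}|=1$ sum to at least 1.

Let $(x,y)$ satisfy the listed constraints. By (2), we can write $x^k_{ij}=s^k_{ij}+r^k_{ij}$ with $s,r\ge0$ and $s^k_{ij}+s^k_{ji}=y^k_e$, using $s$ only on required edges. In the variables $(s,r)$ there is one equation with right-hand side 1 for each required edge, and one with right-hand side 0 for each vehicle. Each $s$ variable occurs in two equations and each $r$ variable in one, with coefficients $\pm1$.

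For $U=\Omega\cup F$, the Edmonds–Johnson inequality is $\sigma(\delta(S),F,\Omega)\ge1$. This holds by (6), or trivially if $\Omega=\emptyset$. Hence $(s,r)$ is a convex combination of nonnegative integer solutions of the equations.

Each of these extends to a solution on $G$. A vehicle has equally many crossings in both directions, and both shores are connected, so its crossings can be joined into a closed walk through the depot. At least one vehicle crosses. We let that vehicle also traverse all the edges inside both shores and service the required ones. ♦

### 3.2 K-C and K-C₀₂ inequalities

**Theorem 3** *Given a point, a partition $M_0,\dots,M_K$ and a set $H$, the sets $\Omega$ and $F$ that maximize the violation of (7) can be found in polynomial time.*

**Proof:** Let $D=(M_0:M_K)$. Let $b_k$ be the contribution of the edges outside $D$ to $\alpha x^k$, minus $2y^k(H)$. The slack of (7) is

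$$\mu\,\sigma(D,F,\Omega)+\sum_{k\in\Omega}b_k-\gamma .$$

As a function of $\Omega\cup F$, this is a positive multiple of a cut function of $B(D)$ plus a modular function, so it is submodular. Fix one vehicle of $\Omega$ and one edge of $F$, in all possible ways. It remains to minimize a submodular function over the sets having odd intersection with a given set, which can be done in polynomial time [9, Section 10.4]. ♦

## 4 Choosing the vehicles and the configuration

### 4.1 A family of fractional points

We identify $\Omega$ with its incidence vector $\omega$. A *condition* is an equation $\omega_k=\omega_l$ with $k\ne l$, or an equation $\omega_k=0$. Let $\Gamma$ be a connected simple graph with two distinguished vertices $a$ and $b$. Its edges, called *links*, each carry a set of conditions.

A link is *open* for $\Omega$ if all its conditions hold. We call $\Omega$ *separating* if $\omega_1=1$ and some cutset of $\Gamma$ separating $a$ from $b$ consists of open links. Since separating sets have $\omega_1=1$, we abbreviate the condition $\omega_k=\omega_1$ to $\omega_k=1$.

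From $\Gamma$ we build a graph $G$, with depot $a$ and all edges required, and a vector $(x,y)$. Each link is replaced by parallel edges as follows.

- For each vehicle $k$ there are two *private* edges, with $x^k_e=y^k_e=1$.
- For each condition $\omega_k=\omega_l$ there are two *shared* edges, with $x^k_e=y^k_e=x^l_e=y^l_e=\frac12$.
- For each condition $\omega_k=0$, we raise $x^k_e$ to 2 on one private edge of $k$.

We also add a new path $Q$ from $a$ to $b$, having one or five edges, with $x^1_e=y^1_e=1$. All other values are zero, and $x^k_{ij}=x^k_{ji}=x^k_e/2$ throughout.

Constraints (1) to (3) clearly hold. Consider (4). If $S$ contains a vertex of $\Gamma$, then $\delta(S)$ contains a link, so $x^k(\delta(S))\ge2$. Otherwise $S$ lies in the interior of $Q$. Then only vehicle 1 services edges inside $S$, and $x^1(\delta(S))\ge2$. Hence $(x,y)$ is a point.

**Theorem 4** *Let $\Omega$ be nonempty.*

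*(a) If $\Omega$ is not separating, it is consistent.*

*(b) If $\Omega$ is separating, it violates a parity inequality by 1. If moreover $Q$ has five edges, it violates a K-C and a K-C₀₂ inequality by 1.*

**Proof:** (a) If $\omega_1=0$, let $J=\emptyset$. If $\omega_1=1$, let $J$ be a path of $\Gamma$ from $a$ to $b$ with no open link. Such a path exists, since otherwise the vertices reachable from $a$ along non-open links would define a cutset of open links. On each link of $J$, mark one failed condition.

We choose traversals and services at random.

- For a failed condition $\omega_k=\omega_l$, both shared edges have $x^\Omega_e=y^\Omega_e=\frac12$. If the condition is marked, traverse and service one of them, chosen uniformly. Otherwise traverse and service both or neither, with equal probability.
- For a failed condition $\omega_k=0$, the raised edge has $x^\Omega_e=2$ and $y^\Omega_e=1$. Service it. Traverse it twice if the condition is marked, and otherwise once or three times, with equal probability.
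- Every other edge has $x^\Omega_e=y^\Omega_e\in\{0,1\}$. Traverse and service it if this value is 1.

A link is traversed an odd number of times exactly when it is in $J$, and $Q$ is traversed exactly when $\omega_1=1$. So all degrees are even. Every link is traversed, because $\Omega\neq\emptyset$, so the resulting multigraph is connected and contains the depot. An Euler tour of it, reversed with probability $\frac12$, gives a random route whose expectation is $(x^\Omega,y^\Omega)$.

(b) Take a minimal cutset of $\Gamma$ consisting of open links, with a shore $S$ containing $a$ but not $b$. On an open link, every edge has $x^\Omega_e=y^\Omega_e\in\{0,1\}$, and those of value 1 come in pairs. Let $F$ be the set of edges of value 1 on the links of this cutset. It is nonempty and even. If $f$ is the first edge of $Q$, then $\sigma(\delta(S),F\cup\{f\},\Omega)=0$ in $G$, so (6) is violated by 1.

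Now let $Q=a,q_1,q_2,q_3,q_4,b$. Take $K=3$, $M_0=S$, $M_1=\{q_1,q_2\}$ and $M_2=\{q_3,q_4\}$, and let $M_3$ contain the other vertices. Let $H=\{(q_1,q_2),(q_3,q_4)\}$. Then $\sigma((M_0:M_3),F,\Omega)=0$. For both choices of $\alpha$, each edge of $Q$ outside $H$ contributes 1 to $\alpha x^\Omega$. The slack of (7) is therefore $3-2y^\Omega(H)=-1$. ♦

### 4.2 Series-parallel graphs

The Strong Exponential Time Hypothesis (SETH) [10] implies that there is no $\varepsilon>0$ for which satisfiability of CNF formulas with $n$ variables can be decided in time $(2-\varepsilon)^n$ times a polynomial.

**Theorem 5** *Let $\mathcal F$ be a family of P-aggregate inequalities containing all the parity inequalities, all the K-C inequalities, or all the K-C₀₂ inequalities. Deciding whether a point violates a member of $\mathcal F$ is NP-hard. Unless SETH fails, it cannot be done in time $(2-\varepsilon)^{\widehat K}$ times a polynomial, for any $\varepsilon>0$. Both statements hold on simple series-parallel graphs with all edges required.*

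**Proof:** Consider a CNF formula in the variables $\omega_2,\dots,\omega_{n+1}$, and let $\widehat K=n+1$. By repeating literals, we may assume that each clause has at least two. Let $\Gamma$ consist of internally disjoint paths from $a$ to $b$, one for each clause, with one link for each literal. That link carries $\omega_k=1$ or $\omega_k=0$, according to the sign of the literal. Let $Q$ have five edges.

A set with $\omega_1=1$ is separating if and only if each path has an open link, that is, if and only if it satisfies the formula. If the formula is unsatisfiable, every subset is consistent by Theorem 4(a), and no member of $\mathcal F$ is violated. If it is satisfiable, some member is violated by Theorem 4(b).

The graph $G$ is series-parallel and has polynomial size. To make it simple, subdivide each edge outside $Q$ and give both halves the values of that edge. Constraints (1) to (4) still hold, and so does the proof of Theorem 4(a). In the proof of (b), add a new vertex to $S$ exactly when both its neighbours are in $S$. ♦

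**Note 1** Allowing $P=\widehat K$ plays no role here, since we can add a vehicle that occurs in no condition and leave it out of $\Omega$.

**Note 2** For a formula without negations, the separating sets consist of vehicle 1 and a hitting set of the clauses. Deciding whether some member of $\mathcal F$ with at most $P$ vehicles is violated is therefore at least as hard as Hitting Set with size bound $P-1$. In particular, it is W[2]-hard in the parameter $P$.

## 5 Minor-closed classes of graphs

By Theorem 1, we may enumerate minimal cutsets instead of subsets of vehicles. Two families of graphs have exponentially many minimal cutsets. One consists of the complete bipartite graphs $K_{2,t}$. The other consists of the *twisted ladders* $L_t$, which have $t$ layers $\{u_j,v_j\}$ and all four edges between consecutive layers.

We first show that these are the only obstructions. The fans and crossed ladders in the proof also appear in Ding's description [7] of the graphs without a $K_{2,t}$ minor, although we do not use his theorem.

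**Theorem 6** *For every $t\ge3$ there is a constant $c$ such that every connected simple graph with no $K_{2,t}$ minor and no $L_t$ minor has at most $(|E|+1)^c$ minimal cutsets.*

**Proof:** Put $N=12t^2$, $s=4(N+1)$, $h=t^2s^2$ and $c=h^2$. Suppose that there are more minimal cutsets. By the Sauer–Shelah lemma [15], there is a set $Z$ of $c$ edges such that every subset of $Z$ is the intersection of $Z$ with some minimal cutset.

*Step 1: a ladder or a fan.* Some minimal cutset contains all of $Z$. Thus $Z$ is bipartite and, by König's theorem, contains a matching or a star with $h$ edges. In each shore of that cutset, take a minimal tree containing the ends of these $h$ edges that lie in the shore.

Each tree has fewer than $t$ leaves. Otherwise $t$ leaves, the rest of the tree and the opposite shore would give a $K_{2,t}$ minor. So each tree is a union of fewer than $t$ paths, and at least $s^2$ of the edges join one path $X$ to one disjoint path $Y$.

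Using the Erdős–Szekeres theorem in the case of a matching, we obtain *rungs* $(p_i,q_i)\in Z$, $i=1,\dots,s$, such that $p_1,\dots,p_s$ are distinct and in order along $X$. Either $q_1,\dots,q_s$ are distinct and in order along $Y$ (the *ladder case*), or $Y$ is a single vertex (the *fan case*).

*Step 2: walls, cells and jumps.* Take a minimal cutset that contains the odd-numbered rungs and no even-numbered rung. One of its shores, $S$, contains both ends of $N+1$ even-numbered rungs. Call these rungs *walls*, and shorten $X$ and $Y$ so that they run from the first wall to the last.

For $i=1,\dots,N$, let $X_i$ and $Y_i$ be the parts of $X$ and $Y$ strictly between walls $i$ and $i+1$. In the fan case $Y_i$ is empty. Call $X_i\cup Y_i$ a *cell*. There is an odd-numbered rung between any two walls. So $X_i$ is adjacent to $Y_i$ in the ladder case and to $Y$ in the fan case, and every cell meets $V\setminus S$.

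A *jump* is a path joining two different cells whose inner vertices lie outside $X\cup Y$. The shore $V\setminus S$ is connected, avoids the walls and meets all the cells. A shortest path in this shore from a given cell to the union of the others is a jump. Hence every cell has a jump.

*Step 3: few cells jump over a wall.* We claim that, for each wall, fewer than $2t$ cells on its left have a jump to a cell on its right. Otherwise $t$ of these cells have such jumps starting on the same path, which we may assume is $X$.

In the ladder case, let $W$ be the part of $Y$ strictly to the left of the wall. Let $W'$ consist of the parts of $X$ and $Y$ from the wall onwards, together with the inner vertices of the $t$ jumps. In the fan case, let $W=Y$ and omit $Y$ from $W'$. The sets $W$ and $W'$ are disjoint and connected. The $t$ paths $X_i$ avoid them and are adjacent to both, which gives a $K_{2,t}$ minor. This proves the claim, which also holds with left and right exchanged.

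*Step 4: disjoint short jumps.* Divide the cells into $3t$ blocks of $4t$ consecutive cells. By Step 3, at most $4t-2$ cells of a block have a jump to another block. In each block, choose a cell with no such jump, and one of its jumps. The $3t$ chosen jumps are disjoint, since a common inner vertex would give a chosen cell a jump to another block.

Suppose that $t$ of them have both ends on $X$. Reroute $X$ along these jumps. The interior of each bypassed subpath contains an end of a wall, so it is adjacent both to $Y$ and to the rerouted path. This gives a $K_{2,t}$ minor. The same happens if $t$ jumps have both ends on $Y$.

Therefore $t$ of the jumps go from $X$ to $Y$, and we are in the ladder case. For each of them, choose a wall between its two cells. Select an edge of $X$ between the end of the jump and the wall, and do the same on $Y$. The selected edges divide each of $X$ and $Y$ into $t+1$ subpaths. At each division, the two selected edges, the wall and the jump provide all four connections between the two subpaths on the left and the two on the right. This gives an $L_{t+1}$ minor, a contradiction. ♦

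**Theorem 7** *Let $\mathcal G$ be a minor-closed class of simple graphs. Consider the instances whose graph is a connected member of $\mathcal G$, possibly with parallel edges added, with $\widehat K$ as part of the input.*

*(a) If $\mathcal G$ excludes some $K_{2,t}$ and some $L_t$, then P-aggregate parity inequalities can be separated exactly in polynomial time. The same holds for P-aggregate K-C and K-C₀₂ inequalities with a bounded number of sets $M_i$.*

*(b) Otherwise, deciding whether a point violates a P-aggregate parity inequality is NP-complete.*

**Proof:** (a) Suppose that (6) is violated. Partition $\delta(S)$ into minimal cutsets. One of them, $D$, has odd intersection with $F$, and by (5) we have $\sigma(D,F\cap D,\Omega)\le\sigma(\delta(S),F,\Omega)$. So only minimal cutsets need to be examined. Their number is unaffected by parallel edges and is polynomial by Theorem 6. They can be listed in polynomial time per cutset [17], and we apply Theorem 1 to each.

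In a partition into connected sets $M_0,\dots,M_K$, each $\delta(M_i)$ is the union of at most $K$ minimal cutsets, one for each component of $G-M_i$. For bounded $K$, all partitions and all sets $H$ can thus be listed in polynomial time, and we apply Theorem 3.

(b) The problem is clearly in NP. We reduce from 3-SAT, writing literals as conditions as in Theorem 5. For each clause $\lambda_1\vee\lambda_2\vee\lambda_3$, introduce two new vehicles $p,q$ and the three *alternatives*

$$\lambda_1\ \text{ or }\ \omega_p=1,\qquad \lambda_2\ \text{ or }\ \omega_p=\omega_q,\qquad \lambda_3\ \text{ or }\ \omega_q=0 .$$

Some choice of $\omega_p,\omega_q$ satisfies all three exactly when the clause is true. For each alternative, introduce one more vehicle $z$, and add $\omega_z=1$ to its first side and $\omega_z=0$ to its second.

We obtain pairs $(C_j,C'_j)$, $j=1,\dots,r$, of sets of conditions. When $\omega_1=1$, the sets $C_j$ and $C'_j$ cannot both hold. The formula is satisfiable if and only if some $\omega$ with $\omega_1=1$ satisfies $C_j$ or $C'_j$ for every $j$. We construct $\Gamma$ so that these vectors are exactly the separating sets. The result then follows from Theorem 4, with $Q$ a single edge.

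Suppose that $\mathcal G$ contains every $K_{2,t}$. Let $\Gamma=K_{2,r}$, viewed as $r$ paths of length two from $a$ to $b$. The two links of path $j$ carry $C_j$ and $C'_j$, respectively. The separating sets are as required. Moreover, $\Gamma+(a,b)$ is a minor of $K_{2,r+1}$, so it belongs to $\mathcal G$.

Otherwise $\mathcal G$ contains every $L_t$. Let $\Gamma=L_{r+1}$, with layers $0,\dots,r$, $a=u_0$ and $b=v_0$. The links $(u_{j-1},u_j)$ and $(v_{j-1},v_j)$ carry $C_j$, and the links $(u_{j-1},v_j)$ and $(v_{j-1},u_j)$ carry $C'_j$.

Let $\omega_1=1$. A cutset that splits layer $j-1$ but not layer $j$ contains one link of each kind, and these cannot both be open. So a cutset of open links separating $a$ from $b$ splits every layer. Between layers $j-1$ and $j$ it then contains exactly the two links of one kind, and either kind can be obtained by choosing how layer $j$ is split. Again the separating sets are as required. Finally, $\Gamma+(a,b)$ is a minor of $L_{r+2}$, so it belongs to $\mathcal G$. ♦

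**Note 3** Case (a) includes the outerplanar graphs, since $L_3=K_{2,4}$. Neither obstruction can be dropped. The graphs $K_{2,t}$ have no path on six vertices, so they exclude long twisted ladders. Conversely, $L_t$ has no $K_{2,5}$ minor. Indeed, the two hub branch sets meet intervals of layers. If these overlap, every other branch set meets the layer just before or just after the overlap. If they do not, it meets the last layer of the first interval or the next layer. In both cases there are at most four other branch sets.

## 6 One cutset per vehicle

Theorem 5 concerns inequalities in which the chosen vehicles all have the same coefficients. We now drop this restriction. For sets $S_1,\dots,S_{\widehat K}\subseteq V$ and an odd set $F\subseteq E_R$, consider

$$\sum_k x^k(\delta(S_k))\ \ge\ 2\sum_k y^k(F\cap\delta(S_k))-|F|+1. \tag{8}$$

Taking $S_k=S$ for $k\in\Omega$, $S_k=\emptyset$ otherwise, and $F\subseteq\delta_R(S)$ gives (6). By (1), inequality (8) is equivalent to

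$$\sum_k\Big(d^k(\delta(S_k))+y^k(F\,\triangle\,\delta(S_k))\Big)\ \ge\ 1. \tag{9}$$

**Theorem 8** *Inequalities (8) are valid for KWRPP(G). They are facet-inducing if $|F|\ge3$ and there is a nonempty proper subset $\Omega$ of the fleet such that $\delta(S_k)$ is a minimal cutset containing $F$ for $k\in\Omega$, and $S_k=\emptyset$ for $k\notin\Omega$.*

**Proof:** In a solution every $x^k(\delta(S_k))$ is even. So the left-hand side of (9) is a nonnegative integer with the parity of $|F|$, which proves validity.

Under the stated conditions, fix $k\in\Omega$. We obtain tight solutions by leaving the rest of $\Omega$ idle and letting $k$ do one of the following:

(i) service $F$, crossing $\delta(S_k)$ once through each edge of $F$ and once more through an arbitrary edge;

(ii) service $F\setminus\{f\}$ for some $f\in F$, crossing once through each of these edges.

Any half of the crossings may be directed out of $S_k$. Vehicle $k$ visits both shores and may move freely within them. The remaining required edges are serviced by vehicles outside $\Omega$.

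Suppose that $\sum_l(\alpha^lx^l+\beta^ly^l)=\beta_0$ holds for all tight solutions. By (1), we may assume $\beta^l=0$ for one $l\notin\Omega$. Vehicles outside $\Omega$ can add any circulation and pass serviced edges to one another. By (ii), any given required edge can be left to them. Hence, after adding multiples of (3), all their coefficients are zero.

Vehicle $k$ can add circulations inside its shores, so by (3) we may assume that $\alpha^k$ vanishes there. It can traverse any required edge $e\notin F$ and then service it or not, so $\beta^k_e=0$. Exchanging the directions of two opposite crossings in (i) shows that $\alpha^k_{ij}-\alpha^k_{ji}$ is the same for all edges with $i\in S_k$ and $j\notin S_k$. A multiple of the sum of (3) over $S_k$ makes this difference zero.

The free choice of the extra crossing now shows that $\alpha^k$ has a constant value $\lambda_k$ on $\delta(S_k)$. Comparing (i) and (ii) gives $\beta^k_f=-2\lambda_k$ for $f\in F$, and then $\beta_0=\lambda_k(1-|F|)$. Since $|F|\ge3$, all the $\lambda_k$ are equal. So the equation is a multiple of (8), up to (1) and (3). Finally, (8) is strict when all of $\Omega$ is idle. ♦

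If two of the cutsets in Theorem 8 differ, the facet is not induced by any P-aggregate inequality. Indeed, the sums $\alpha^k_{ij}+\alpha^k_{ji}$ are unchanged by (1) and (3), and they form different nonzero vectors for the two vehicles.

Inequalities (8) are $\{0,\frac12\}$-cuts, so the Gaussian elimination method of Caprara, Fischetti and Letchford [6] can be adapted to them.

**Theorem 9** *For every fixed integer $c\ge1$, inequalities (8) can be separated exactly in polynomial time at the points whose positive values $d^k_e$ and $y^k_e$ are all at least $1/c$.*

**Proof:** Let $s_{ik}$ and $f_e$ be the incidence variables of $S_k$ and $F$. For $e=(i,j)$, the coefficients of $d^k_e$ and $y^k_e$ in (9) are $s_{ik}+s_{jk}$ and $s_{ik}+s_{jk}+f_e$ modulo 2. The inequality is violated exactly when the positive values with coefficient 1 sum to less than 1. In that case there are fewer than $c$ of them.

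Enumerate all sets of positive values with sum less than 1. For each set, solve over GF(2) the system stating that $\sum_e f_e=1$ and that every other positive value has coefficient 0. Every solution gives a violated inequality, and every violated inequality solves one of these systems. ♦

**Note 4** The points of Section 4 satisfy this hypothesis with $c=2$. It is NP-hard to decide whether such a point violates a P-aggregate inequality. Nevertheless, whenever it does, a violated inequality (8) can be found in polynomial time.

## 7 Conclusions and future research directions

For P-aggregate parity inequalities, the best cutset for a given subset of vehicles was known to be easy to find, and we have shown the same for the best subset for a given cutset. Choosing both is hard in general. Unless P = NP, exact separation is polynomial on a minor-closed class, with parallel edges allowed, precisely when its graphs have polynomially many minimal cutsets.

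For a branch-and-cut algorithm, this suggests applying Theorems 1 and 3 to the configurations already produced by the other separation routines. We have not tested this computationally, and we do not claim that the hard points of Section 4 arise as LP optima in practice.

Several questions are not settled here. They include the best choice of $H$ in a K-C configuration with many sets, the joint choice of $\Omega$ and $F$ in a Honeycomb configuration, and a full characterization of the facets among inequalities (8).
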